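# A Short Convergence Proof for Inexact Sequential Quadratic Optimization with a Stochastic Objective and Deterministic Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the convergence theorem of Curtis, Robinson, and Zhou on stochastic inexact sequential quadratic optimization. The obstacle in analyzing their method is that the step size depends on the current stochastic gradient. It is shown that, in the bound on the change in the merit function, the coefficient of the step size never exceeds a multiple of the squared gradient error. The random step size can therefore be eliminated before any expectation is taken, leaving a telescoping sum and one mean to estimate. No assumption is added, and a restriction on the step size parameter is removed.

## 1 Introduction

This paper concerns the stochastic inexact sequential quadratic optimization (SISQO) algorithm of Curtis, Robinson, and Zhou [5] for the problem

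$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\qquad f(x)=\mathbb E[F(x,\omega)].\tag{1}
$$

The function $c:\mathbb R^n\to\mathbb R^m$ and its Jacobian can be evaluated, while $\nabla f$ is accessible only through unbiased estimates. The main theorem of [5] bounds the expected average of a stationarity measure in the event that the merit parameter settles at a small enough value. A journal version appeared as [6]; our numbering and comparisons refer to [5].

SISQO extends the methods of [1, 2], which solve their subproblems exactly. As in those methods, the step size is selected from a short interval after the stochastic gradient has been drawn, so it is correlated with the search direction. The analysis in [5] has fifteen lemmas, four of them on well-posedness. It bounds the change in the merit function by four terms, each multiplied by the random step size, and estimates the four expectations separately. One of these estimates requires conditioning on the sign of an inner product.

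Later work treats related methods. Curtis, Jiang, and Wang [3] analyze a variant with exact solves and prescribed step sizes, in which this correlation is absent. O'Neill [9] and O'Neill and Tang [10] study methods with two step sizes that compute no merit parameter, the latter allowing inexact solves. Na and Mahoney [8] allow random step sizes and sketched solves, and use an augmented Lagrangian in their analysis. These results concern different algorithms and do not contain the theorem of [5].

### 1.1 Contributions

We prove the theorem of [5] from three short lemmas, without invoking any earlier result. The idea is to keep the four terms together. Their sum is $\alpha_kW_k$, where $\alpha_k$ is the step size, and completing a square shows that $W_k$ is at most a multiple of the squared gradient error in every realization. Hence the random part of the step size costs only a variance term, and no expectation of a product with $\alpha_k$ has to be estimated.

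The argument also improves the result in two ways. (i) It covers every constant step size parameter that the algorithm accepts. (ii) With exact solves, the limiting bound is proportional to the variance of the gradient estimates, whereas the estimates in [5] also produce a term proportional to their standard deviation.

Several ingredients are known. The first inequality of Lemma 1 is a regrouping of [5, Lemma 10], and Lemmas 2 and 3 condense null-space calculations from [2, 5]. Writing the step size as its lower bound plus an excess is done in [9, Lemma 8]. Completing a square against the gradient error is a standard device in stochastic approximation [7], and a related estimate for a merit function appears in [4]. What we have not seen before is its use, through the algorithm's ratio parameter, to bound the entire coefficient of the step size.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathbb N:=\{0,1,2,\dots\}$. At an iterate $x_k$, we set $\nabla f_k:=\nabla f(x_k)$, $c_k:=c(x_k)$, and $J_k:=\nabla c(x_k)^T$. The stochastic gradient is $g_k$, and its error is $e_k:=g_k-\nabla f_k$.

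### 1.3 Organization

Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 concludes.

## 2 SISQO Algorithm

We recall the parts of [5, Algorithm 1] that are needed. The algorithm starts from a given primal-dual pair $(x_0,y_0)$ and given $\tau_{-1},\xi_{-1}>0$. The theorem is a statement about the sequences that it generates. Finite termination of the inner linear solver is a separate matter, which we do not revisit.

**Assumption 1.** All iterates lie in an open convex set $\mathcal X$ on which $f$ and $c$ are continuously differentiable, and $m\le n$. On $\mathcal X$:

- $f$ is bounded below, $\|\nabla f\|\le M_f$, and $\|c\|\le M_c$;
- $\nabla f$ and $\nabla c^T$ are Lipschitz continuous with constants $L$ and $\Gamma$;
- the singular values of $\nabla c^T$ lie in $[\sigma_J,M_J]$.

All of these constants are positive.

### 2.1 Merit function

For a merit parameter $\tau>0$, the merit function and its model reduction are

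$$
\phi(x,\tau):=\tau f(x)+\|c(x)\|,\qquad
\Delta l(x,\tau,g,d):=-\tau g^Td+\|c(x)\|-\|c(x)+\nabla c(x)^Td\|.\tag{2}
$$

### 2.2 Computing a search direction

Before drawing $g_k$, the algorithm selects a symmetric matrix $H_k$ and a normal direction $v_k\in\operatorname{Range}(J_k^T)$. For a fixed $\epsilon_c\in(0,1]$, the latter satisfies

$$
\|c_k\|-\|c_k+J_kv_k\|\ \ge\ \epsilon_c\Big(\|c_k\|-\min_{t\in\mathbb R}\|c_k-tJ_kJ_k^Tc_k\|\Big)\ \ge\ 0.\tag{3}
$$

**Assumption 2.** There are $M_H,\zeta>0$ such that $\|H_k\|\le M_H$ and $u^TH_ku\ge\zeta\|u\|^2$ for all $k\in\mathbb N$ and $u\in\operatorname{Null}(J_k)$.

The search direction is $d_k:=v_k+u_k$. The tangential direction $u_k$ and dual direction $\delta_k$ are computed so that the residuals

$$
\rho_k:=g_k+H_k(v_k+u_k)+J_k^T(y_k+\delta_k),\qquad r_k:=J_ku_k\tag{4}
$$

satisfy

$$
\|\rho_k\|\le\kappa_\rho\beta_k,\qquad \|r_k\|\le\kappa_r\beta_k.\tag{5}
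$$

Here $y_k$ is the dual iterate, $\kappa_\rho,\kappa_r>0$ are constants, and $\{\beta_k\}\subset(0,1]$ is prescribed. Let $u_k^{\rm true}$ be the tangential direction obtained from (4) with zero residuals and with $\nabla f_k$ in place of $g_k$. Set $d_k^{\rm true}:=v_k+u_k^{\rm true}$.

The algorithm also selects $\tau_k\in(0,\tau_{k-1}]$ by means of two termination tests. These involve $q_k(u):=\max\{u^TH_ku,\epsilon_u\|u\|^2\}$ and constants $\epsilon_u\in(0,\zeta)$, $\sigma_u\in(0,1)$, and $0<\sigma_c<\epsilon_r<1$. Among other conditions, the tests ensure that either

$$
\Delta l(x_k,\tau_k,g_k,d_k)\ge\sigma_u\tau_kq_k(u_k)+\sigma_c(\|c_k\|-\|c_k+J_kv_k\|)\tag{6}
$$

or

$$
\begin{aligned}
\|c_k\|-\|c_k+J_kd_k\|&\ge\epsilon_r(\|c_k\|-\|c_k+J_kv_k\|)\quad\text{and}\\
\tau_k\big(g_k^Td_k+q_k(u_k)\big)&\le(1-\sigma_c/\epsilon_r)(\|c_k\|-\|c_k+J_kd_k\|).
\end{aligned}\tag{7}
$$

Conditions (6) and (7) are used only in Remark 3.

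### 2.3 Computing a step size

Let $\xi_k^{\rm trial}:=\Delta l(x_k,\tau_k,g_k,d_k)/(\tau_k\|d_k\|^2)$ and fix $\epsilon_\xi\in(0,1)$. The ratio parameter $\xi_k$ equals $\xi_{k-1}$ if $\xi_{k-1}\le\xi_k^{\rm trial}$, and equals $\min\{(1-\epsilon_\xi)\xi_{k-1},\xi_k^{\rm trial}\}$ otherwise. Thus, by definition,

$$
\Delta l(x_k,\tau_k,g_k,d_k)\ge\xi_k\tau_k\|d_k\|^2.\tag{8}
$$

The sequence $\{\xi_k\}$ is positive and nonincreasing. This is implied by the hypothesis of the theorem, and Remark 3 verifies it for every run.

Fix $\eta\in(0,1)$ and $\theta\ge0$. Put $\gamma_k:=(1-\eta)\beta_k$, so that $1-\gamma_k\ge\eta$. The algorithm requires $2\gamma_k\xi_{-1}\tau_{-1}\le\Gamma$ and defines

$$
\alpha_k^{\min}:=\frac{2\gamma_k\xi_k\tau_k}{\tau_kL+\Gamma}\in(0,1]
$$

and

$$
\begin{aligned}
\varphi_k(\alpha):={}&-\alpha\gamma_k\Delta l(x_k,\tau_k,g_k,d_k)+\|c_k+\alpha J_kd_k\|-\|c_k\|\\
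&+\alpha(\|c_k\|-\|c_k+J_kd_k\|)+\tfrac12(\tau_kL+\Gamma)\alpha^2\|d_k\|^2 .
\end{aligned}\tag{9}
$$

Let $\alpha_k^\varphi$ be the largest $\alpha\ge0$ with $\varphi_k(\alpha)\le0$. The next iterate is $x_{k+1}:=x_k+\alpha_kd_k$, where $\alpha_k$ is any point of $[\alpha_k^{\min},\min\{\alpha_k^\varphi,\alpha_k^{\min}+\theta\beta_k^2\}]$. Since $\varphi_k$ is convex and $\varphi_k(0)=0$,

$$
\varphi_k(\alpha_k)\le0\qquad\text{and}\qquad0\le\alpha_k-\alpha_k^{\min}\le\theta\beta_k^2.\tag{10}
$$

The rule for updating $y_k$ plays no role below.

## 3 Analysis

Assumptions 1 and 2 hold throughout. Section 3.1 gives two lemmas that hold in every realization, and Section 3.2 completes the proof. Section 3.3 contains remarks on which the proof does not depend.

### 3.1 General results

We abbreviate three model reductions as

$$
\Delta_k^g:=\Delta l(x_k,\tau_k,g_k,d_k),\quad
\Delta_k^f:=\Delta l(x_k,\tau_k,\nabla f_k,d_k),\quad
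\Delta_k^{\rm true}:=\Delta l(x_k,\tau_k,\nabla f_k,d_k^{\rm true}).
$$

The central quantity is $W_k:=\gamma_k\Delta_k^g-\Delta_k^f$. Since $\Delta_k^f=\Delta_k^g+\tau_ke_k^Td_k$, it can be written in two ways:

$$
W_k=-(1-\gamma_k)\Delta_k^g-\tau_ke_k^Td_k,\tag{11}
$$

$$
W_k=-(1-\gamma_k)\Delta_k^f-\gamma_k\tau_ke_k^Td_k.\tag{12}
$$

The first form bounds $W_k$ in each realization, and the second bounds its mean.

**Lemma 1.** For all $k\in\mathbb N$,

$$
\phi(x_{k+1},\tau_k)-\phi(x_k,\tau_k)\le\alpha_kW_k
\qquad\text{and}\qquad
W_k\le N_k:=\frac{\tau_k\|e_k\|^2}{4\eta\xi_k}.
$$

*Proof.* By the Lipschitz continuity in Assumption 1, the change in $\phi$ is at most

$$
\alpha_k\tau_k\nabla f_k^Td_k+\|c_k+\alpha_kJ_kd_k\|-\|c_k\|+\tfrac12(\tau_kL+\Gamma)\alpha_k^2\|d_k\|^2 .
$$

By (9), this equals $\varphi_k(\alpha_k)+\alpha_kW_k$, so (10) gives the first claim. For the second, (11), (8), and $1-\gamma_k\ge\eta$ give

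$$
W_k\le\tau_k\big(\|e_k\|\|d_k\|-\eta\xi_k\|d_k\|^2\big)\le\frac{\tau_k\|e_k\|^2}{4\eta\xi_k}.\qquad\square
$$

The next lemma says that the error in the direction is linear in $e_k$, up to a term of order $\beta_k$. Let $\kappa_w:=\kappa_\rho/\zeta+(1+M_H/\zeta)\kappa_r/\sigma_J$.

**Lemma 2.** For all $k\in\mathbb N$, there is a matrix $P_k$, determined by $(J_k,H_k)$, such that

$$
d_k=d_k^{\rm true}-P_ke_k+w_k,\qquad\|P_k\|\le\zeta^{-1},\qquad\|w_k\|\le\kappa_w\beta_k .
$$

Moreover, $d_k^{\rm true}$ is bounded uniformly over all iterations and runs.

*Proof.* Drop the index $k$. Let the columns of $Z$ be an orthonormal basis of $\operatorname{Null}(J)$, and set $P:=Z(Z^THZ)^{-1}Z^T$, with $P:=0$ if $m=n$. Then $\|P\|\le\zeta^{-1}$, $PJ^T=0$, and $I-PH$ vanishes on $\operatorname{Null}(J)$.

Let $s:=d-d^{\rm true}$ and $J^\dagger:=J^T(JJ^T)^{-1}$. By (4), $PHs=P(\rho-e)$ and $s-J^\dagger r\in\operatorname{Null}(J)$. Hence

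$$
s=PHs+(I-PH)s=-Pe+\big(P\rho+(I-PH)J^\dagger r\big),
$$

and by (5) the last parenthesis has norm at most $\kappa_w\beta$. For the final claim, (3) gives $\sigma_J\|v\|\le\|Jv\|\le2\|c\|$, and $u^{\rm true}=-P(\nabla f+Hv)$. $\square$

### 3.2 Convergence analysis

We now state the event and the assumption under which the theorem of [5] is formulated. There, $\xi_{\min}$ is a particular positive constant. Here it may be any positive constant.

> **Event $E_{\tau,\rm low}$.** There is $\bar k\in\mathbb N$ such that, for all $k\ge\bar k$, one has $\tau_k=\bar\tau:=\tau_{\bar k}$, $\ \xi_k=\bar\xi:=\xi_{\bar k}\ge\xi_{\min}$, and
> $$\bar\tau\big(\nabla f_k^Td_k^{\rm true}+q_k(u_k^{\rm true})\big)\le(1-\sigma_c/\epsilon_r)(\|c_k\|-\|c_k+J_kv_k\|).$$

In the notation of [5], $\bar k$ is $k_{\tau,\xi}$ and the displayed inequality is $\bar\tau\le\tau_k^{\rm true,trial}$. Rearranging it, and using $J_kd_k^{\rm true}=J_kv_k$ and (3), gives

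$$
\Delta_k^{\rm true}\ge\bar\tau q_k(u_k^{\rm true})+\frac{\sigma_c}{\epsilon_r}(\|c_k\|-\|c_k+J_kv_k\|)\ge0\qquad\text{for all }k\ge\bar k.\tag{13}
$$

From now on, $\mathbb E$ denotes expectation conditioned on $E_{\tau,\rm low}$. The operator $\mathbb E_k$ conditions in addition on the state before $g_k$ is drawn, so that, as in [5], $x_k$, $v_k$, and $H_k$ are fixed under it. Also as in [5], $\bar k$ and $\bar\tau$ are treated as given numbers; Remark 2 allows them to be random.

**Assumption 3.** There is $M_g>0$ such that $\mathbb E_k[e_k]=0$ and $\mathbb E_k[\|e_k\|^2]\le M_g$ for all $k\in\mathbb N$.

By Lemma 2, each $d_k$ is then square integrable, so each $W_k$ is integrable. Define the constants

$$
B:=\kappa_r+\bar\tau M_f\kappa_w,\qquad S:=\bar\tau\big(\zeta^{-1}M_g+\kappa_w\sqrt{M_g}\big).
$$

**Lemma 3.** Under Event $E_{\tau,\rm low}$ and Assumption 3, for all $k>\bar k$,

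$$
\mathbb E_k[W_k]\le-(1-\gamma_k)\Delta_k^{\rm true}+\big(B+(1-\eta)S\big)\beta_k .
$$

*Proof.* Since $J_kd_k=J_kd_k^{\rm true}+r_k$, Lemma 2 and (5) give

$$
\big|\Delta_k^f-\Delta_k^{\rm true}-\bar\tau\nabla f_k^TP_ke_k\big|\le\|r_k\|+\bar\tau M_f\|w_k\|\le B\beta_k.\tag{14}
$$

Hence $\mathbb E_k[\Delta_k^f]\ge\Delta_k^{\rm true}-B\beta_k$. Since $\mathbb E_k[e_k^Td_k^{\rm true}]=0$, Lemma 2 also gives

$$
-\bar\tau\,\mathbb E_k[e_k^Td_k]=\bar\tau\,\mathbb E_k[e_k^TP_ke_k-e_k^Tw_k]\le S.\tag{15}
$$

Substitute these two bounds into (12). $\square$

We can now prove the main result. Let $\phi_{\min}$ be a lower bound for $\phi(\cdot,\bar\tau)$ on $\mathcal X$, and define

$$
\bar A:=\frac{2(1-\eta)\xi_{\min}\bar\tau}{\bar\tau L+\Gamma},\qquad
M:=\bar A\big(B+(1-\eta)S\big)+\frac{\theta\bar\tau M_g}{4\eta\xi_{\min}},\qquad
\Phi:=\mathbb E[\phi(x_{\bar k+1},\bar\tau)]-\phi_{\min}.
$$

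Sums without limits run over $k=\bar k+1,\dots,\bar k+K$.

**Theorem 1.** Under Event $E_{\tau,\rm low}$ and Assumption 3, $\Phi$ is finite and, for all $K\ge1$,

$$
\bar A\sum\beta_k(1-\gamma_k)\,\mathbb E[\Delta_k^{\rm true}]\le\Phi+M\sum\beta_k^2.\tag{16}
$$

In particular, the following hold.

(i) If $\beta_k=\beta$ for all $k>\bar k$, then

$$
\mathbb E\Big[\frac1K\sum\Delta_k^{\rm true}\Big]\le\frac{1}{\bar A(1-(1-\eta)\beta)}\Big(\beta M+\frac{\Phi}{K\beta}\Big).
$$

(ii) If $\sum_{k>\bar k}\beta_k=\infty$ and $\sum_{k>\bar k}\beta_k^2<\infty$, then

$$
\lim_{K\to\infty}\mathbb E\Big[\frac{\sum\beta_k\Delta_k^{\rm true}}{\sum\beta_k}\Big]=0 .
$$

*Proof.* Since $\alpha_k\le1+\theta$, we have $f(x_{\bar k+1})\le f(x_0)+(1+\theta)M_f\sum_{k=0}^{\bar k}\|d_k\|$. The right-hand side is integrable and $c$ is bounded, so $\Phi$ is finite.

Let $\lambda:=\bar\xi/\xi_{\min}\ge1$, so that $\alpha_k^{\min}=\lambda\bar A\beta_k$ for $k>\bar k$. By Lemma 1, (10), and $N_k\ge0$,

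$$
\phi(x_{k+1},\bar\tau)-\phi(x_k,\bar\tau)
\le\alpha_k^{\min}W_k+(\alpha_k-\alpha_k^{\min})N_k
\le\lambda\big(\bar A\beta_kW_k+\theta\beta_k^2N_k\big).
$$

Sum over $k$ and divide by $\lambda$. Since $\phi_{\min}-\phi(x_{\bar k+1},\bar\tau)\le0$, every realization in the event satisfies

$$
\phi_{\min}-\phi(x_{\bar k+1},\bar\tau)\le\frac{\phi_{\min}-\phi(x_{\bar k+1},\bar\tau)}{\lambda}\le\sum\big(\bar A\beta_kW_k+\theta\beta_k^2N_k\big).\tag{17}
$$

The coefficients on the right are deterministic. Taking expectations, and using Lemma 3 and $\mathbb E[N_k]\le\bar\tau M_g/(4\eta\xi_{\min})$, gives (16).

Part (i) is (16) with constant $\beta_k$. For part (ii), (13), (16), and $1-\gamma_k\ge\eta$ show that the expectation lies between $0$ and $(\Phi+M\sum\beta_k^2)/(\eta\bar A\sum\beta_k)$, which tends to zero. $\square$

The theorem of [5] is stated with the constant

$$
\bar M:=(1-\eta)(\bar A+\theta)\Big(\kappa_r+\bar\tau\big(\omega_6+\omega_7\sqrt{M_g}+\zeta^{-1}M_g\big)\Big)+\omega_8+\omega_9,
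$$

where $\omega_6,\dots,\omega_9$ are positive constants introduced through existence statements. It reads as follows.

**Corollary 1 (the main theorem of [5]).** Under Event $E_{\tau,\rm low}$ and Assumption 3, Theorem 1(ii) holds. In addition, there are $\omega_6,\dots,\omega_9>0$, independent of $K$ and $\beta$, such that if $\beta_k=\beta\in\big(0,\bar A/((1-\eta)(\bar A+\theta))\big)$ for all $k>\bar k$, then

$$
\mathbb E\Big[\frac1K\sum\Delta_k^{\rm true}\Big]\le\frac{\beta\bar M+\Phi/(K\beta)}{\bar A-(1-\eta)(\bar A+\theta)\beta}
\ \xrightarrow{K\to\infty}\ \frac{\beta\bar M}{\bar A-(1-\eta)(\bar A+\theta)\beta}.\tag{18}
$$

*Proof.* Take $\omega_6:=M_f\kappa_w$, $\omega_7:=\kappa_w$, $\omega_8:=\bar A\kappa_r$, and $\omega_9:=\bar A\bar\tau M_f\kappa_w+\theta\bar\tau M_g/(4\eta\xi_{\min})$. Then $M\le\bar M$. The denominator in (18) is positive and no larger than the one in Theorem 1(i). $\square$

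### 3.3 Remarks on the constants and hypotheses

**Remark 1 (the constants).** With exact solves one may take $\kappa_\rho=\kappa_r=0$, and then $M$ is proportional to $M_g$. On the other hand, $M$ contains the factor $1/\xi_{\min}$, which the estimates in [5] do not. Our argument also yields the constants produced by those estimates, because (17) remains valid when $N_k$ is replaced by any nonnegative upper bound on $W_k$.

By (8) and (13), one such bound is $N_k':=\gamma_k\Delta_k^g+|\Delta_k^f-\Delta_k^{\rm true}|$. By (14) and (15),

$$
\mathbb E_k[N_k']\le(1-\eta)(\Delta_k^{\rm true}+B+S)+B+\bar\tau M_f\zeta^{-1}\sqrt{M_g}.
$$

Using this and Lemma 3 in (17) gives (18) with $\omega_6,\omega_7$ as above and

$$
\omega_8=(\bar A+\theta)\kappa_r,\qquad
\omega_9=\bar\tau M_f\big((\bar A+\theta)\kappa_w+\theta\zeta^{-1}\sqrt{M_g}\big).
$$

These are no larger than the values that the proofs in [5] give for $\beta_k\le1$, with $\kappa_w$ in the role of the constant $\omega_5$ there.

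Two steps in [5] need correction for this comparison, and neither is used above. First, $\omega_5$ is derived from the claim $\|I-P_kH_k\|\le1$. This projection is oblique in general, and its norm is $\sqrt2$ when $J_k=[0\ \ 1]$ and $H_k=\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$. That is why $\kappa_w$ contains the factor $1+M_H/\zeta$. Second, the bound $\alpha_k\le(\bar A+\theta)\beta_k$ used there can fail when $\bar\xi>\xi_{\min}$. The factor $\lambda$ in our proof covers that case.

**Remark 2 (random $\bar k$ and $\bar\tau$).** The proof already allows $\bar\xi$ to be random. Suppose that $\bar k$ and $\bar\tau$ are random too, and that the conditioning in Assumption 3 reveals whether $\bar k<k$ and, if so, the values of $\bar k$ and $\bar\tau$. Then Lemma 3 holds on $\{\bar k<k\}$. Taking expectations in (17) given $(\bar k,\bar\tau)$ proves Theorem 1 conditionally on this pair. Averaging over the pair gives part (i) with an expectation around its right-hand side. Part (ii) holds unchanged by bounded convergence, since $\Delta_k^{\rm true}$ is uniformly bounded by Lemma 2.

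**Remark 3 (the ratio parameter and the stationarity measure).** For completeness, we verify the fact from [5] that $\{\xi_k\}$ has a positive lower bound common to all runs. Taking $t=M_J^{-2}$ in (3) and using $\|v_k\|\le2\|c_k\|/\sigma_J$ gives

$$
\|c_k\|-\|c_k+J_kv_k\|\ge\frac{\epsilon_c\sigma_J^2}{M_J^2}\|c_k\|\ge\mu\|v_k\|^2,
\qquad\mu:=\frac{\epsilon_c\sigma_J^4}{4M_cM_J^2}.\tag{19}
$$

Rearranging (7) shows that it implies (6), so (6) holds in every iteration. Together with (19) and $\|d_k\|^2\le2\|u_k\|^2+2\|v_k\|^2$, this gives

$$
\xi_k^{\rm trial}\ge\nu:=\tfrac12\min\{\sigma_u\epsilon_u,\ \sigma_c\mu/\tau_{-1}\}.
$$

The update rule then yields $\xi_k\ge\min\{\xi_{-1},(1-\epsilon_\xi)\nu\}$ for all $k$.

Finally, (13) and (19) show that $\Delta_k^{\rm true}$ is at least a positive multiple of $\|u_k^{\rm true}\|^2+\|c_k\|$ for $k\ge\bar k$. This is the sense in which it measures stationarity for (1).

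## 4 Conclusion

The convergence theorem for SISQO follows from two expressions for the single quantity $W_k$. One gives a bound in each realization that eliminates the random step size, and the other gives the expected decrease. Of the termination tests, the proof uses only the residual bounds (5), and it needs no bound on the dual iterates. As in [5], the result is conditional on Event $E_{\tau,\rm low}$, and we make no claim about the probability of that event.
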